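# On the Tractability of Training Deep Neural Networks from Adversarial Weight Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

In *discrete neural network training (D-NNT)*, every edge has its own finite list of allowed weights. Doron-Arad proved several hardness results for this problem and observed that over-parametrization, which makes continuous training easy, can fail for it. We ask whether one fixed architecture can be trained successfully whatever lists an adversary assigns to its edges.

We show that a deep, fully connected ReLU network has this property as soon as every list offers one positive and one negative weight of the usual order of magnitude. The lists may be unrelated to each other and need not contain zero. With width linear in the input dimension, a polynomial time algorithm fits $n$ separated points to accuracy $\varepsilon$. In fixed dimension, and for a wide range of $\varepsilon$, it needs only $O(n\log(1/\varepsilon))$ edges, which is optimal even for the most favorable two-element lists. The same method simulates any real-weighted ReLU network with constant overhead in width and, as $\varepsilon\to0$, overhead $O(\log^2(1/\varepsilon))$ in depth. Finally, at a larger width that is still independent of $\varepsilon$, the optimal overhead $O(\log(1/\varepsilon))$ suffices for existence.

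## 1 Introduction

Neural networks are often deployed with very few possible values per weight. Doron-Arad (2025) formalized their training as D-NNT, in which the input specifies a separate list of values for each parameter. He showed that the problem is NP-hard on two-layer networks with a single data point, and that deep instances encode the PosSLP problem.

He also pointed out a basic difference from continuous training (C-NNT). With real weights, a large enough network fits every dataset with distinct inputs (Zhang et al. 2021). With lists this is false, since every list might be $\{0\}$. That example leaves the trainer no choice at all, and it does not tell us what happens when each edge has a choice.

We study this case through the following questions. (i) Is there an architecture that fits every separated dataset for *every* reasonable assignment of lists, as a choosable graph can be colored from every assignment of color lists? (ii) How large must it be, compared with a network whose lists we design ourselves? (iii) Can it be trained efficiently? We begin with the setting.

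### 1.1 Training from Two-Sided Lists

**Input:** The network has a source carrying $x\in\mathbb R^d$, then $L$ hidden layers of $K$ neurons each, and one output vertex. Consecutive layers are fully connected and there are no other edges. Each edge $e$ has a finite weight list $W_e$ and a finite bias list $B_e$. An edge leaving the source has one weight list for each input coordinate.

For $R\ge1$, the lists are *$R$-two-sided* if:

- every weight list contains a positive number and a negative number, both with absolute value in $\left[\frac1{R\sqrt K},\frac R{\sqrt K}\right]$;
- the bias list of every source edge contains a number in $[1/R,R]$, and every other bias list contains $0$.

**The Model:** A parameter vector $\theta$ selects one element from each list. Each vertex sums $w_e\cdot z+b_e$ over its incoming edges, where $z$ is the value at the tail of $e$. Hidden neurons apply $\mathrm{ReLU}(t)=\max(t,0)$ to the sum. The output vertex returns the sum itself, denoted by $f_\theta(x)$.

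**Objective:** Let $0<\varepsilon,\delta\le 1/2$. A dataset $\{(x_i,y_i)\}_{i=1}^n$ is *$\delta$-separated* if the inputs lie in the unit ball at pairwise distance at least $\delta$ and all $|y_i|\le1$. We say that $\theta$ *$\varepsilon$-fits* it if $|f_\theta(x_i)-y_i|\le\varepsilon$ for all $i$. Such a $\theta$ solves D-NNT with the squared loss and any threshold $\gamma\ge n\varepsilon^2$.

**Motivation:** Two-sided lists describe binary networks, networks whose magnitudes are frozen while their signs are trained, and binary synapses whose two measured values vary between devices. The scale $1/\sqrt K$ is the usual initialization scale. Multiplying all lists of one layer by a positive number just rescales the output of our constructions.

### 1.2 Our Results

**Fitting a Dataset.** Our first result answers questions (i) and (iii). In statements about running time, all input numbers are rational.

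**Theorem 1.1.** *For every $R$ there is $C$ such that the following holds. Suppose that $K\ge Cd$ and*
$$L\ \ge\ C\left(n\log\frac1\varepsilon+n\log^2\frac{Kn}{\delta}+\log^2\frac1\varepsilon\right).$$
*Then, for all $R$-two-sided lists and every $\delta$-separated dataset of size $n$, some $\theta$ $\varepsilon$-fits the dataset. It can be found in expected polynomial time.*

**Simulating Continuous Parameters.** A *target* of width $k$ and depth $\ell$ is a real-valued function $g=g_\ell\circ\dots\circ g_1$. Here $g_j(x)=\mathrm{ReLU}(A_jx+b_j)$, the last layer omits the ReLU, and all dimensions, including $d$, are at most $k$. For $M\ge1$, the target is *$M$-stable* if all $\|A_j\|,\|b_j\|\le M$, its hidden vectors have norm at most $M$ on the unit ball, and every composition of consecutive layers is $M$-Lipschitz. Every target is $M$-stable for some $M$. If all $\|A_j\|,\|b_j\|\le1$, then $M=\ell+1$ works.

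**Theorem 1.2.** *For every $R$ there is $C$ such that the following holds. Suppose that $K\ge Ck$ and $L\ge C\ell\log^2(K\ell M/\varepsilon)$. Then, for all $R$-two-sided lists and every $M$-stable target $g$ of width $k$ and depth $\ell$, some $\theta$ satisfies*
$$\sup_{\|x\|\le1}|f_\theta(x)-g(x)|\le\varepsilon .$$
*It can be found in expected polynomial time.*

If we ask only for existence, the squares can be removed from both theorems.

**Theorem 1.3.** *For all $R$ and $k$ there is $K_0$, polynomial in $k$, such that for every $K\ge K_0$ there is $C'=C'(R,K)$ with the following properties. Parameters as in Theorem 1.2 exist whenever $L\ge C'\ell\log(\ell M/\varepsilon)$. For $d\le k$, parameters as in Theorem 1.1 exist whenever $L\ge C'n\log(n/(\delta\varepsilon))$.*

**Lower Bounds.** Two elementary bounds complement these results.

**Theorem 1.4.**

*(a) Suppose that every weight list has two elements and every bias list has one. If the network can $\varepsilon$-fit all labels in $[-1,1]^n$ on some $n$ inputs, then it has at least $n\log(1/\varepsilon)$ weights.*

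*(b) If $\lceil\sqrt K\rceil^L<1/(2\varepsilon)$, then there are $2$-two-sided lists and a dataset of size one that cannot be $\varepsilon$-fitted.*

This answers question (ii) in fixed dimension. There, for $\varepsilon\le\delta/n$, adversarial lists need $\Theta(n\log(1/\varepsilon))$ edges, within a constant factor of the best two-element lists. Theorem 1.1 attains this size in polynomial time when $\log^2(n/\delta)\le\log(1/\varepsilon)\le n$.

Part (b) shows that the dependence on $\varepsilon$ in Theorem 1.3 is optimal. It also shows that depth is essential: at any fixed depth, the width must be exponential in the number of accurate bits.

### 1.3 Discussion

We comment on the proofs, the assumptions, and what remains open.

**The Main Difficulty:** No edge can be deleted, so every active neuron disturbs the whole next layer. No gadget can be repeated, because the lists change from layer to layer. At fixed width, a layer can therefore follow a request only up to a constant relative error. Each layer can undo the error of its predecessor, but the last error remains, and changing earlier layers to compensate for it creates new errors of the same size.

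We resolve this by reserving neurons whose influence on the result is exponentially small. Their weights are selected after all other errors are known. Theorem 1.3 replaces this step by a pigeonhole argument and a Fourier estimate, which together double the number of correct bits in each round.

**Assumptions on the Lists:** Some sign condition is necessary, because $f_\theta$ is convex if all weights after the first layer are non-negative. The width must also depend on $R$. If all magnitudes equal $1/(R\sqrt K)$ and $K<R^2/4$, then every layer after the first contracts by a factor of at least two.

**Precision:** The results concern the exact arithmetic of the D-NNT model. The constructions use very small signals and large constants, and we make no claim about rounded activations or gradient methods.

**Open Questions:** We do not know whether the simulation in Theorem 1.3 can be found in time polynomial in $\log(1/\varepsilon)$, or whether it is possible at width $O(k)$.

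### 1.4 Previous Work

The model with a separate list per edge is taken from Doron-Arad (2025). Doron-Arad and Mossel (2026) studied weights of polynomial bit length, proving #P-hardness for polynomial activations and NP-completeness for piecewise linear ones. These results let the reduction choose the architecture. We are not aware of an earlier universality theorem for adversarial lists, at any network size.

Approximation with one shared alphabet was studied by Ding et al. (2019), Güntürk and Li (2021), and Beknazaryan (2022). Those constructions use absent edges or exact cancellation between equal weights, and two-sided lists provide neither. Soltanalian (2026) trades precision for depth in residual networks, with error of order $1/L$. For memorization with freely chosen weights, see Vardi, Yehudai, and Shamir (2022).

Closest to Theorem 1.2 are results on pruning random networks, which is D-NNT with lists $\{0,w_e\}$ and random $w_e$ (Malach et al. 2020). For normalized targets, Pensia et al. (2020) obtain depth $2\ell$ and width $O(k\log(k\ell/\varepsilon))$. Sreenivasan et al. (2021) prune random binary networks of depth $O(\ell\log(k\ell/\varepsilon))$ and width $O(k\log^2(k\ell/\varepsilon))$. These networks are shallower than ours. Theorem 1.2 needs neither random lists nor zero weights, and its width does not depend on $\varepsilon$ or $\ell$.

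Theorems 1.2 and 1.3 parallel the Solovay–Kitaev theorem (Dawson and Nielsen 2006) and its logarithmic-length existence version (Harrow, Recht, and Chuang 2002). Even the inverse-free algorithm of Bouland and Giurgica-Tiron (2021) reuses the same gates, which is impossible here.

Several of our tools are known. We round with the algorithm of Bansal et al. (2018), and the spread matrices below give Kashin representations (Lyubarskii and Vershynin 2010). Correcting imprecise digits at geometrically decreasing scales is the idea behind beta-encoders (Daubechies et al. 2006). Lemma 6.2 follows the Fourier method of Mattila and Sjölin (1999), developed further by Greenleaf, Iosevich, and Taylor (2020). Its main estimate is a continuous form of the inner product bound of Chor and Goldreich (1988).

**Organization:** Section 2 fixes notation and tools. Section 3 shows how to compute linear maps accurately. Sections 4 to 7 prove Theorems 1.1 to 1.4 in order.

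## 2 Preliminaries

**Notations.** Logarithms are in base 2, and $\|\cdot\|$ is the Euclidean or operator norm. Outside Section 6, the positive constants $c,C$ and those hidden in $O(\cdot)$ depend only on $R$. In a vector equation, $O(a)$ denotes a vector of norm $O(a)$. We fix $\eta=10^{-3}$. A precision parameter $p$ is always an integer with $p\ge\log K$.

Coordinates are numbered from $0$. We write $\xi=(\xi_0,\xi')$ and denote the unit vectors by $e_0,e_1,\dots$. Let
$$\mathcal C=\{\xi:\|\xi'\|\le\xi_0\},\qquad \mathcal B_a=\{\xi:\|\xi-e_0\|\le a\}.$$
The cone $\mathcal C$ is convex and contains $\mathcal B_{0.7}$.

An integer $m$ bounds the dimension of all vectors that the network stores. We assume $K\ge C_0m$ for a sufficiently large constant $C_0$. For $u\in\mathbb R^r$ with $r\le m$, put
$$\|u\|_*=|u_0|+\|u'\|/\sqrt m\ \ge\ \|u\|/\sqrt m .$$
A matrix $Z\in\mathbb R^{K\times r}$ is *$\kappa$-spread* if $\|Zu\|_1\ge\kappa K\|u\|_*$ for all $u$.

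**Probabilistic Tools.** A random vector $Y$ is *$\sigma$-subgaussian* if $\mathbb E e^{\langle u,Y\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

**Theorem 2.1** (Bansal et al. 2018). *Given vectors $v_1,\dots,v_K$ of norm at most 1 and $\bar\chi\in[-1,1]^K$, a randomized polynomial time algorithm outputs $\chi\in\{-1,1\}^K$ such that $\sum_j(\chi_j-\bar\chi_j)v_j$ is $\sqrt{40}$-subgaussian.*

Let $X=a_0+\sum_ja_j\omega_j$, where the $\omega_j$ are independent, have mean zero, and satisfy $1/R\le|\omega_j|\le R$. Expanding gives $\mathbb EX^4\le C(\mathbb EX^2)^2$. By Hölder's inequality,
$$\mathbb E|X|\ge c\,(\mathbb EX^2)^{1/2}.\tag{1}$$

**Lemma 2.2.** *Let $Z$ have independent rows $z_1,\dots,z_K$ of norm at most $\rho$, with $\mathbb E|\langle z_i,u\rangle|\ge2\kappa\|u\|_*$ for all $i$ and $u$. If $K\ge16(\rho/\kappa)^2m$, then $Z$ is $\kappa$-spread with probability at least $1/2$.*

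*Proof.* Let $\chi_i$ be independent uniform signs. Symmetrization and the contraction principle (Ledoux and Talagrand 1991) give
$$\mathbb E\sup_{\|u\|\le1}\big(\mathbb E\|Zu\|_1-\|Zu\|_1\big)\le2\,\mathbb E\Big\|\sum_i\chi_iz_i\Big\|\le2\rho\sqrt K .$$
The supremum is non-negative, so it is at most $4\rho\sqrt K$ with probability at least $1/2$. In that event, $\|Zu\|_1\ge(2\kappa K-4\rho\sqrt{Km})\|u\|_*$ for all $u$. ∎

## 3 Computing Linear Maps

In this section we show that $O(p^2)$ layers can compute any matrix near the identity to $p$ bits. We start with a single layer. Think of the previous layer as holding $Z\xi$, and of $V\xi$ as the values requested in the next one.

**Lemma 3.1.** *Let $Z\in\mathbb R^{K\times r}$ have rows of norm $O(1)$. Let $V\in\mathbb R^{h\times r}$, $h\le K$, and suppose that every row $v$ of $V$ satisfies*
$$|\langle v,u\rangle|\le\frac{\|Zu\|_1}{R\sqrt K}\quad\text{for all }u.\tag{2}$$
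*Then, for any $h$ vertices fed by a hidden layer, their weight matrix $S\in\mathbb R^{h\times K}$ can be selected so that $E=SZ-V$ has norm $O(\sqrt{(h+r)/K})$ and rows of norm $O(\sqrt{(r+\log K)/K})$.*

*Proof.* The right side of (2) is the support function of the convex set $\{Z^\top a:\|a\|_\infty\le1/(R\sqrt K)\}$. Hence $v=\sum_ja_jz_j$ for such a vector $a$, where $z_j$ are the rows of $Z$. A linear program finds $a$.

Let $w_j^-<0<w_j^+$ be the two guaranteed weights of the $j$-th incoming edge. Since $a_j$ lies between them,
$$a_j=\tfrac12(w_j^++w_j^-)+\tfrac12\bar\chi_j(w_j^+-w_j^-)\quad\text{for some }\bar\chi_j\in[-1,1].$$
Apply Theorem 2.1, after scaling, to the vectors $\frac12(w_j^+-w_j^-)z_j$. Select $w_j^+$ or $w_j^-$ according to $\chi_j$.

Doing this independently for each row makes the rows of $E$ independent and $O(1/\sqrt K)$-subgaussian. Thus $b^\top Eu$ is $O(1/\sqrt K)$-subgaussian for fixed unit vectors $b,u$. Take $1/4$-nets of the two spheres, of sizes at most $9^h$ and $9^r$. A union bound over both nets bounds $\|E\|$. A union bound over the rows and the second net bounds the row norms. With suitable constants, both bounds hold with probability at least $1/2$. ∎

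A neuron beyond the first hidden layer can be *switched off* by making all its incoming weights negative. It then outputs zero on every input. We use this to divide the network into parts that can be selected separately.

**Definition 3.2.** A *port* of dimension $r$ is a hidden layer in which all but $r$ neurons, numbered $0,\dots,r-1$, are switched off. Each coordinate $j\ge1$ is declared *shifted* ($\beta_j=1$) or *rectified* ($\beta_j=0$). The port *receives* $\xi$ if its pre-activations are
$$\sqrt K\xi_0,\quad \xi_1+\beta_1\xi_0,\quad\dots,\quad\xi_{r-1}+\beta_{r-1}\xi_0 .$$
It *holds* $\xi$ if these are its outputs. A *segment* is the part of the network between two consecutive ports. A *chain* is a sequence of consecutive segments.

A port that receives $\xi\in\mathcal C$ holds $\xi$ with ReLU applied to its rectified coordinates. Coordinates are shifted unless stated otherwise.

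We treat the source as a port with $\beta=0$ that holds $(1,x)\in\mathcal C$. A source bias plays the role of $\sqrt K$ times a positive weight leaving neuron $0$. We treat the output vertex as a single coordinate with $\beta=0$.

The next lemma is the main tool. Its point is that the error appears only to the left of $U$, although $U$ may be very badly conditioned.

**Lemma 3.3.** *Consider a segment with at least $Cp$ layers. Let $U=\Delta P$, where $\|P-I\|\le1/2$ and $\Delta$ is diagonal with entries in $[2^{-p},2^p]$. The inner layers can be selected so that the following holds.*

*Split the coordinates of the end port into groups. For each group, request a matrix $V$ with $\|V\|\le1$, where the row requested for coordinate $0$ is $e_0^\top$. The weights entering the group can be selected so that it receives*
$$(V+E)\,U\xi,\qquad\|E\|\le\eta_0:=C\sqrt{m/K}\le\eta,$$
*whenever the start port holds $\xi$ with $\xi,P\xi,U\xi\in\mathcal C$. The matrix $E$ does not depend on $\xi$. The group containing coordinate $0$ is selected first. Every other group may be requested and selected at any later time.*

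*Proof.* Let $\Gamma\ge1$ be a constant fixed below.

*The path.* We choose invertible matrices $U_1,\dots,U_N$, one for each inner layer, such that
$$U_1=\mathrm{diag}(1,\sqrt{m/K}\,I),\qquad U_N=\Gamma U,\qquad\|(U_{t+1}U_t^{-1})^{\pm1}\|\le2 .$$
Move from $U_1$ to $I$ along a straight line, jump to $P$, and move to $\Gamma\Delta P$ along a straight line. On each line, stop at the fractions
$$0,\ 2^{-q},\ \dots,\ \tfrac14,\ \tfrac12,\ \tfrac34,\ \dots,\ 1-2^{-q},\ 1,$$
where $q=p+O(1)$. Along the lines, $U_{t+1}U_t^{-1}$ is diagonal with entries in $[1/2,2]$. Repeat a matrix if there are spare layers. By convexity, $U_t\xi\in\mathcal C$ for every $t$.

We now select the layers so that layer $t$ outputs $Z_tU_t\xi$, where $Z_t$ has rows of norm at most $3R$ and is $\kappa$-spread for a constant $\kappa\in(0,1]$.

*The first layer.* Give neuron $i$ the positive weight $\omega_{i0}/\sqrt K$ from neuron $0$ of the port. For $j\ge1$, choose the weight $\omega_{ij}/\sqrt K$ from its two values, independently and with mean zero. Put $\psi_i=\sum_{j\ge1}\beta_j\omega_{ij}/\sqrt K$. The pre-activation of neuron $i$ is $\langle z_i,U_1\xi\rangle$, where
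$$z_i=\big(\omega_{i0}+\psi_i,\ \omega_{i1}/\sqrt m,\ \omega_{i2}/\sqrt m,\ \dots\big).$$
If $|\psi_i|>1/(2R)$, switch the neuron off and let row $i$ of $Z_1$ be zero. This never happens after the source, where $\beta=0$. In general, Chebyshev's inequality bounds its probability by $4R^4m/K$.

Otherwise, let row $i$ be $z_i$. Its norm is at most $3R$, and the pre-activation is at least $\xi_0(1/(2R)-R\sqrt{m/K})\ge0$. Hence the layer outputs $Z_1U_1\xi$.

For $X=\langle z_i,u\rangle$ we have
$$\mathbb EX^2\ge R^{-2}\Big(u_0^2+\big\|u'/\sqrt m+u_0\beta/\sqrt K\big\|^2\Big)\ge c\|u\|_*^2 .$$
By Cauchy–Schwarz, switching off reduces $\mathbb E|X|$ by at most $2R^2\sqrt{m/K}\,(\mathbb EX^2)^{1/2}$. So (1) and Lemma 2.2 show that $Z_1$ is $\kappa$-spread with probability at least $1/2$, for a suitable constant $\kappa$.

*The middle layers.* Draw a $K\times m$ matrix whose first column consists of ones and whose other entries are independent and uniform in $\{\pm1/(2\sqrt m)\}$. By (1) and Lemma 2.2, after decreasing $\kappa$, it is $2\kappa$-spread with probability at least $1/2$. Fix such a matrix once for the whole network. Let $F$ consist of its first $r$ columns, where $r$ is the dimension of the start port.

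Given $Z_t$, put $Z=Z_tU_tU_{t+1}^{-1}$. Its rows have norm at most $6R$, and $\|Zu\|_1\ge\kappa K\|u\|/(2\sqrt m)$. Since $K\ge C_0m$, the rows of $F$ satisfy (2). Lemma 3.1 gives the pre-activations $Z_{t+1}U_{t+1}\xi$ with $Z_{t+1}=F+E_t$, where $\|E_t\|=O(1)$ and the rows of $E_t$ have norm at most $1/4$.

Thus the rows of $Z_{t+1}$ have norm at most $3R$, and
$$\|Z_{t+1}u\|_1\ge\big(2\kappa K-O(\sqrt{Km})\big)\|u\|_*\ge\kappa K\|u\|_* .$$
For $\zeta\in\mathcal C$, every entry of $Z_{t+1}\zeta$ is at least $\zeta_0-\|\zeta'\|/2-\|\zeta\|/4\ge0$. The ReLU therefore changes nothing, and the induction continues with the same constants.

*The end port.* Set $\Gamma=R/\kappa$. The last inner layer outputs $ZU\xi$ with $Z=\Gamma Z_N$. For this $Z$, the right side of (2) is at least $\sqrt K\|u\|_*$. So (2) holds for $\sqrt Ke_0$ and for every vector of norm at most 3.

First apply Lemma 3.1 to neuron $0$ with the request $\sqrt Ke_0$. Its pre-activation becomes $\sqrt K\langle v_0,U\xi\rangle$, where $\|v_0-e_0\|=O(\sqrt m/K)$. Then apply Lemma 3.1 to the remaining neurons of each group, requesting $V_j+\beta_jv_0$ for neuron $j$, where $V_j$ is its row of $V$. By Definition 3.2, the group receives $(V+E)U\xi$ with $\|E\|=O(\sqrt{m/K})$. ∎

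The lemma lets us form a linear combination accurately and discard everything else.

**Corollary 3.4.** *Suppose that the start port of a segment with at least $Cp$ layers holds $(\xi,\zeta)\in\mathcal B_{1/2}$, where $\zeta$ may be empty. Let $\|Q-I\|+\|H\|\le1/8$. The inner layers can be selected so that a group with request $V$, as in Lemma 3.3, receives*
$$(V+E)(Q\xi+H\zeta)+E'\zeta,\qquad\|E\|\le\eta_0,\quad\|E'\|\le2^{-p}.$$

*Proof.* Use $P(\xi,\zeta)=(Q\xi+H\zeta,\zeta)$, $\Delta=\mathrm{diag}(I,2^{-p}I)$, and the request $[V\ \ 0]$. The three vectors in Lemma 3.3 lie in $\mathcal B_{0.7}\subset\mathcal C$. ∎

We now remove the remaining error. A chain *realizes $T$ on $\mathcal B_a$ with error $\alpha$* if there is a matrix $\tilde T$ with $\|\tilde T-T\|\le\alpha$ such that the end port receives $\tilde T\xi$ whenever the start port holds $\xi\in\mathcal B_a$.

**Lemma 3.5.** *Let $T\in\mathbb R^{r\times r}$ with $2r\le m$ and $\|T-I\|\le8\eta$. Any run of at least $Cp^2$ layers between two ports of dimension $r$ can be made a chain that realizes $T$ on $\mathcal B_{1/4}$ with error $2^{-p}$.*

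*Proof.* Let $N$ exceed $p$ by a large constant, and let $\lambda_j=2^{-j}/5$. Divide the layers into $N+1$ segments, and use Corollary 3.4 with precision $2N$ in each. The start port holds $u^0\in\mathcal B_{1/4}$. For $1\le j\le N$, port $j$ holds two groups $\xi^j,\zeta^j\in\mathbb R^r$. The end port receives $\xi^{N+1}$.

*First pass.* We select everything except the weights entering the groups $\zeta^j$. Segment 1 uses $Q=I$. In segment $j$, request $I$ for $\xi^j$, and let $G_j=I+E$ be the matrix obtained. Segment $j+1$ then uses $Q=G_j^{-1}$ and $H=\lambda_jI$. Define
$$u^j=G_j^{-1}\xi^j+\lambda_j\zeta^j .$$
Suppose that the group $\zeta^j$ is later selected and obtains the matrix $Y_j$. Provided all ports hold vectors in $\mathcal B_{1/2}$,
$$\xi^j=G_ju^{j-1}+O(4^{-N}),\qquad\zeta^j=Y_ju^{j-1}+O(4^{-N}),$$
and therefore
$$u^j=(I+\lambda_jY_j)u^{j-1}+O(4^{-N}).\tag{3}$$
None of the matrices $G_j$ depends on the choice of the $Y_j$.

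*Second pass.* Put $T_0=G_{N+1}^{-1}T$. Then $\|T_0-I\|\le9\eta/(1-\eta)\le\lambda_1/10$. Suppose that $\|T_{j-1}-I\|\le\lambda_j/10$. Request $(T_{j-1}-I)/\lambda_j$ for $\zeta^j$, obtaining $Y_j$, and put $T_j=T_{j-1}(I+\lambda_jY_j)^{-1}$. Then
$$\|T_j-I\|=\big\|(T_{j-1}-I-\lambda_jY_j)(I+\lambda_jY_j)^{-1}\big\|\le2\eta\lambda_j\le\lambda_{j+1}/10 .$$
At the end,
$$T=G_{N+1}T_N(I+\lambda_NY_N)\cdots(I+\lambda_1Y_1),\qquad\|T_N-I\|\le2^{-N}.\tag{4}$$

We have $\|Y_j\|\le0.101$ and $\sum_j\lambda_j\le1/5$. So every product of consecutive factors $I+\lambda_jY_j$ is within $0.021$ of $I$. Induction using (3) gives $u^j\in\mathcal B_{0.3}$, $\xi^j\in\mathcal B_{0.31}$ and $\|\zeta^j\|\le0.14$. Hence the ports do hold vectors in $\mathcal B_{1/2}$.

By Corollary 3.4, $\xi^{N+1}$ is a linear function of $u^0$ on $\mathcal B_{1/4}$. By (3) and (4), it differs from $Tu^0$ by $O(2^{-N})$ on this ball. Its matrix is therefore within $O(2^{-N})\le2^{-p}$ of $T$. ∎

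**Lemma 3.6.** *Suppose that a port of dimension $r\le m/2$ holds $\xi\in\mathcal B_{1/10}$. Let $\|Q-I\|\le2\eta$, $1\le j<r$ and $2^{-p}\le\nu\le1$. Any run of at least $Cp^2$ final layers can be selected so that the network outputs $\big((Q\xi)_j+O(2^{-p})\big)/\nu$.*

*Proof.* Select the last segment first, by Lemma 3.3 with $U=I/\nu$ and request $e_j^\top$. It maps $\zeta\in\mathcal C$ to $(G\zeta)_j/\nu$, where $G=I+e_jE$. Before it, realize $G^{-1}Q$ by Lemma 3.5. This matrix is within $4\eta$ of $I$. ∎

**Running Time.** The bounds in Lemma 3.1 can be checked, so we repeat each rounding until they hold. The spread property is used only to guarantee that linear programs are feasible, so it need not be checked. We redraw the first layer of a segment until the programs for the second layer are feasible. If any other program is infeasible, we restart with a new $F$. Each of these trials succeeds with probability at least $1/2$.

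The matrices $G_j$ and $Y_j$ are products of submatrices of the maps computed by individual segments. The same holds for the matrices that are undone in the next two sections. Consequently all bit lengths remain polynomial. Square roots serve only as scale factors and can be replaced by nearby rationals. Thus all selections take expected polynomial time.

## 4 Proof of Theorem 1.1

We fit one data point at a time by adding one hinge function to an accumulator. The hinge needs only low accuracy, because its coefficient is chosen after its actual values on the data are known. Thus the cost $O(p^2)$ of a fully accurate linear map is paid only once.

Let $\delta_0=\delta/(n^2d)$. For a random unit vector $w$ and a fixed unit vector $v$, we have $\Pr[|\langle w,v\rangle|\le t]\le t\sqrt d$. So, with probability at least $1/2$, the numbers $t_j=\langle w,x_j\rangle$ are $\delta_0$-separated. Fix such a $w$, order the data so that $t_1<\dots<t_n$, and put
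$$t_0=t_1-\delta_0,\qquad\alpha=\delta_0/(16n).$$

**Lemma 4.1.** *Let $h\le n$, and let $\Phi\in\mathbb R^{h\times h}$ satisfy $|\Phi_{ji}-\mathrm{ReLU}(t_j-t_{i-1})|\le2\alpha$ for $1\le i,j\le h$. Then $\Phi$ is invertible and $\|\Phi^{-1}\|_{\infty\to\infty}\le8/\delta_0$.*

*Proof.* Let $\Phi^*_{ji}=\mathrm{ReLU}(t_j-t_{i-1})$. The solution of $\Phi^*c=y$ lists the initial slope and the slope changes of the piecewise linear function through $(t_0,0),(t_1,y_1),\dots,(t_h,y_h)$. Hence $\|(\Phi^*)^{-1}\|_{\infty\to\infty}\le4/\delta_0$. Since $\|\Phi-\Phi^*\|_{\infty\to\infty}\le\delta_0/8$, the claim follows from the Neumann series. ∎

**Proof of Theorem 1.1:** Set
$$m=2(d+3),\qquad\lambda=\eta^2/2,\qquad\nu=\eta^3\alpha/2,$$
$$p_0=\lceil C\log(Kn/\delta)\rceil,\qquad p=2p_0+\lceil\log(1/\varepsilon)\rceil .$$
Stage $i$ defines a coefficient $c_i$ with $|c_i|\le8/\delta_0$. It also defines column $i$ of a lower triangular $n\times n$ matrix $\Phi$ whose entries satisfy the condition of Lemma 4.1. Write
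$$a_j^i=\sum_{l\le i}c_l\Phi_{jl},\qquad u_j^i=(1,\ \eta x_j,\ \nu a_j^i).$$
Since $|\Phi_{jl}|\le3$, these vectors lie in $\mathcal B_{2\eta}$.

We maintain the following invariant. Before stage $i$, on input $x_j$, a port holds
$$G_i(\hat u_j,0)+O(2^{-p}),\qquad\text{where }\|\hat u_j-u_j^{i-1}\|=O(i2^{-p}).\tag{5}$$
Here $G_i$ is a known matrix, independent of $j$, with $\|G_i-I\|\le\eta$.

To start, apply Lemma 3.3 at the source with $U=\mathrm{diag}(1,\eta I)$, requesting the matrix $V$ that appends two zeros. This gives (5) with $G_1=I+EV^\top$.

*Creating the hinge.* Let $T_i$ be the linear map that keeps all coordinates and adds
$$\tfrac\eta2\langle w,(\xi_1,\dots,\xi_d)\rangle-\lambda(t_{i-1}+\alpha)\xi_0$$
to the last one. Then $\|T_i-I\|\le\eta$. Use Lemma 3.5 to realize $T_iG_i^{-1}$ with error $2^{-p_0}$, declaring the last coordinate of the end port rectified.

The first $d+2$ coordinates receive $X_i\hat u_j+O(2^{-p})$, where $X_i$ is a known matrix within $O(2^{-p_0})$ of $I$. The last coordinate receives a number within $O(2^{-p_0}+n2^{-p})\le\lambda\alpha$ of $\lambda(t_j-t_{i-1}-\alpha)$.

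Define $\lambda\Phi_{ji}$ to be the value that this last coordinate holds on input $x_j$. Then $\Phi_{ji}=0$ for $j<i$, and the new column satisfies the condition of Lemma 4.1.

*Adding the hinge.* Choose $c_i$ so that $a_i^i=y_i$. This is possible because $\Phi_{ii}\ge\delta_0-2\alpha>0$. By triangularity, $a_j^i=y_j$ for all $j\le i$. Lemma 4.1 with $h=i$ therefore gives $|c_i|\le8/\delta_0$.

Apply Corollary 3.4 with precision $p$, $Q=X_i^{-1}$ and $H=(\nu c_i/\lambda)e_{d+1}$. Note that $\|H\|\le\eta$. The combination formed by the segment is
$$\hat u_j+\nu c_i\Phi_{ji}e_{d+1}+O(2^{-p}),$$
and we take this as the new $\hat u_j$. Requesting the matrix $V$ that appends one zero restores (5), with $G_{i+1}=I+EV^\top$. The error in $\hat u_j$ has grown by an additive $O(2^{-p})$.

After stage $n$, apply Lemma 3.6 with $Q=G_{n+1}^{-1}$ to coordinate $d+1$. On input $x_j$, the network outputs $y_j+O(n2^{-p}/\nu)$, which is within $\varepsilon$ of $y_j$. The number of layers is $O(n(p+p_0^2)+p^2)$, as claimed. Any surplus is absorbed by one segment. ∎

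## 5 Proof of Theorem 1.2

Each target layer is simulated by one segment and one accurate chain. Pad all target dimensions to $k$ with zeros, and set
$$m=2(2k+1),\quad\mu=\frac\eta M,\quad\lambda=\frac\eta{2M},\quad\nu=\lambda\mu,\quad p=\lceil C\log(K\ell M/\varepsilon)\rceil .$$
After stage $j$, a port of dimension $2k+1$ will hold $(\tau_j,v_j,\nu\hat x_j)$. Here $|\tau_j-1|=O(j2^{-p})$, $\|v_j\|\le3\eta$, and $\hat x_j$ approximates $g_j\circ\dots\circ g_1(x)$. Put $\tau_0=1$ and $\hat x_0=x$.

For $j\ge2$, stage $j$ first applies Lemma 3.3 with $U=\mathrm{diag}(1,2^{-p}I,\lambda^{-1}I)$ and the request $V(\tau,v,z)=(\tau,z,0)$. The next port then holds
$$G_j(\tau_{j-1},\mu\hat x_{j-1},0)+O(2^{-p}),\qquad G_j=I+EV^\top .$$
For $j=1$, the same is achieved from the source with $U=\mathrm{diag}(1,\mu I)$ and a request that appends zeros.

Define the linear map
$$T_j(\tau,v,z)=\big(\tau,\ v,\ z+\lambda(A_jv+\mu\tau b_j)\big),$$
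which satisfies $\|T_j-I\|\le\eta$. Realize $T_jG_j^{-1}$ with error $2^{-p}$ by Lemma 3.5. The end port receives
$$\big(\tau_{j-1},\ \mu\hat x_{j-1},\ \nu(A_j\hat x_{j-1}+\tau_{j-1}b_j)\big)+O(2^{-p}).$$
Declare its last $k$ coordinates rectified if $j<\ell$. It follows that
$$\|\hat x_j-g_j(\hat x_{j-1})\|=O\big((1/\nu+\ell M)2^{-p}\big).$$
Compositions of consecutive target layers are $M$-Lipschitz, so telescoping gives
$$\|\hat x_j-g_j\circ\dots\circ g_1(x)\|=O\big(\ell M(1/\nu+\ell M)2^{-p}\big)\le\varepsilon/2 .$$
In particular, $\|\hat x_j\|\le2M$ for $j<\ell$. By induction, the conditions of Lemma 3.3 hold at every stage, and every use of Lemma 3.5 starts from a vector in $\mathcal B_{1/10}$. The port after stage $\ell$ also holds a vector in $\mathcal B_{1/10}$.

Finally, Lemma 3.6 outputs the relevant coordinate of $\hat x_\ell$ with error $O(2^{-p}/\nu)\le\varepsilon/2$. The depth is $O(\ell p^2)$. ∎

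## 6 Optimal Depth

Lemma 3.5 spends $O(p)$ layers on each bit of accuracy. In this section we gain a constant fraction of $p$ bits at the same cost. We first show that the realizable matrices have large volume, and then that products of two such sets contain a ball.

Fix $r\ge3$, and put $h=4r^2$ and $m=h+h^2r$. Take $K$ large enough that Section 3 applies and $\eta_0\le1/(100h)$. A width polynomial in $r$ suffices. Constants in this section may depend on $R$ and $K$, and $p$ is assumed to exceed a large constant.

**Lemma 6.1.** *Let $\{r_1,r_2\}=\{r,h\}$, and let $J\in\mathbb R^{r_2\times r_1}$ have ones on the diagonal and zeros elsewhere. Consider a run of at least $Cp$ layers between ports of dimensions $r_1$ and $r_2$. There is a compact set $\mathcal A$ of matrices within $3\eta$ of $J$, of volume at least $c2^{-p}$, each of which can be realized on $\mathcal B_{1/4}$ with error $O(2^{-p})$.*

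*Proof.* Let $q=r_2^2$. We use two segments. The middle port has a group $\xi\in\mathbb R^{r_2}$ and $q$ groups $\zeta^1,\dots,\zeta^q\in\mathbb R^{r_1}$ of rectified coordinates.

*The second segment.* Let $\Omega$ be the set of $r_2\times r_1$ matrices with entries in $2^{-p}\mathbb Z$ and norm at most $\eta/q$. Then $|\Omega|\ge c2^{pr_1r_2}$. For each $H=(H_1,\dots,H_q)\in\Omega^q$, fix one selection given by Corollary 3.4, with $Q=I$ and request $I$. Under this selection, the end port receives
$$G(H)\Big(\xi+\sum_iH_i\zeta^i\Big)+O(2^{-p}),\qquad\|G(H)-I\|\le\eta .$$

The matrices $G(H)$ lie in a bounded subset of $\mathbb R^q$, which can be covered by $O(2^{pq})$ sets of diameter $2^{-p}$. Hence there are a set $\mathcal H\subseteq\Omega^q$ of density at least $c2^{-pq}$ and a matrix $G$ with $\|G-I\|\le\eta$ such that
$$\|G(H)-G\|\le2^{-p}\quad\text{for all }H\in\mathcal H .$$
The set $\mathcal H$ is contained in the product of its $q$ projections. So some projection $\mathcal H_i\subseteq\Omega$ has density at least $c2^{-p}$.

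*The first segment.* Switch off all groups $\zeta^l$ with $l\ne i$, so that they hold exactly zero. Apply Lemma 3.3 with $U=I$. Request $J$ for $\xi$, and request
$$Y^*=\frac{I+\mathbf 1e_0^\top}{20\sqrt h}$$
for $\zeta^i$, where $\mathbf 1$ is the all-ones vector. Call the resulting matrices $X$ and $Y$.

We have $\|Y^*\|\le1/10$. Since $(I+\mathbf 1e_0^\top)^{-1}=I-\frac12\mathbf 1e_0^\top$, the least singular value of $Y^*$ is at least $1/(20h)$. For $u\in\mathcal B_{1/4}$, every entry of $Y^*u$ is at least $1/(40\sqrt h)$.

As $\|Y-Y^*\|\le1/(100h)$, the least singular value of $Y$ is at least $1/(25h)$, and $Yu$ has positive entries. Thus the middle port holds $\xi=Xu$ and $\zeta^i=Yu$, and its content lies in $\mathcal B_{1/2}$.

*The realizable set.* By varying the second segment, we can realize $G(X+ZY)$ with error $O(2^{-p})$ for every $Z\in\mathcal H_i$. The same then holds for every $Z$ in the closed cubes of side $2^{-p}$ centered at the points of $\mathcal H_i$. These cubes have total volume at least $c2^{-p}$.

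Let $\mathcal A$ be their image under $Z\mapsto G(X+ZY)$. This affine map has Jacobian $|\det G|^{r_1}|\det Y|^{r_2}\ge c$. The bounds on $G,X,Y,Z$ place the image within $3\eta$ of $J$. ∎

**Lemma 6.2.** *Let $\mathcal A\subset\mathbb R^{r\times h}$ and $\mathcal A'\subset\mathbb R^{h\times r}$ be compact sets of matrices of norm at most 2, each of volume at least $a>0$. Then $\{XX':X\in\mathcal A,\ X'\in\mathcal A'\}$ contains a ball of radius $ca^{2/r^2}$.*

*Proof.* Choose $X$ and $X'$ independently and uniformly from the two sets. Let $\phi(\Xi)=\mathbb E\exp(i\,\mathrm{tr}(\Xi^\top XX'))$ be the characteristic function of $XX'$.

Let $s_1\ge\dots\ge s_r$ be the singular values of $\Xi$. After orthogonal changes of $X$ and of $X'$, the phase is $\sum_ls_l\langle X_l,X'_l\rangle$, where $X_l$ are the rows of $X$ and $X'_l$ are the columns of $X'$. Fix all of these except $X_1$ and $X'_1$. Plancherel's theorem in $\mathbb R^h$ gives
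$$\left|\iint f_1(x)f_2(x')e^{is_1\langle x,x'\rangle}\,dx\,dx'\right|\le(2\pi/s_1)^{h/2}\|f_1\|_2\|f_2\|_2 .$$
Apply this to the indicator functions of the two slices, and integrate over the remaining variables, which range over a bounded set. Since $h=4r^2$ and $s_1\ge\|\Xi\|_F/\sqrt r$, where $\|\cdot\|_F$ is the Frobenius norm,
$$|\phi(\Xi)|\le Ca^{-2}\|\Xi\|_F^{-2r^2}.$$

Therefore $\phi$ is integrable on $\mathbb R^{r^2}$, and $XX'$ has a continuous density $f$. Its support lies in a fixed ball, so its maximum $b$ is at least $c$.

Let $\tilde f$ be obtained by restricting the Fourier inversion integral for $f$ to $\|\Xi\|_F\le\varrho$. For $\varrho=C_1a^{-2/r^2}$ with $C_1$ large,
$$\|f-\tilde f\|_\infty\le Ca^{-2}\varrho^{-r^2}\le b/4 .$$
Bernstein's inequality for band-limited functions gives $\|\nabla\tilde f\|_\infty\le\varrho\|\tilde f\|_\infty\le5\varrho b/4$. So within Frobenius distance $1/(4\varrho)$ of a maximum point of $f$,
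$$f\ge b-\frac b4-\frac{5b}{16}-\frac b4>0 .$$
This ball lies in the support of $XX'$, and hence in the compact product set. ∎

**Lemma 6.3.** *Let $T\in\mathbb R^{r\times r}$ with $\|T-I\|\le4\eta$. Any run of at least $Cp$ layers between two ports of dimension $r$ can be made a chain that realizes $T$ on $\mathcal B_{1/10}$ with error $2^{-p}$.*

*Proof.* We first build a *block of precision $q$* from $O(q)$ layers. Concatenate two chains from Lemma 6.1 at precision $q$, going from dimension $r$ to $h$ and back. By Lemma 6.2, they can realize every matrix in a ball of radius $c2^{-2q/r^2}\ge c2^{-q/4}$, on $\mathcal B_{1/5}$ and with error $O(2^{-q})$. The center of this ball is within $7\eta$ of $I$.

Append a fixed chain that realizes the inverse of the center with error $2^{-\lceil\sqrt q\rceil}$. By Lemma 3.5, this takes $O(q)$ layers. The resulting block has a center $X$ with $\|X-I\|\le2^{1-\sqrt q}$. It can realize every matrix within $c2^{-q/4}$ of $X$, on $\mathcal B_{1/5}$ and with error $O(2^{-q})$.

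Now let $q_0$ be a large constant and $q_j=2^jq_0$. Let $N$ be the least positive integer with $q_N\ge2p$. Use an initial chain of constant length, followed by blocks of precisions $q_1,\dots,q_N$ with centers $X_1,\dots,X_N$. The total length is $O(p)$.

We select these parts in order, obtaining matrices $\tilde X_0,\dots,\tilde X_N$, so that
$$\big\|X_N\cdots X_{j+1}\tilde X_j\cdots\tilde X_0-T\big\|\le C2^{-q_j}.\tag{6}$$
For $j=0$, use Lemma 3.5 to realize $(X_N\cdots X_1)^{-1}T$ with error $2^{-q_0}$.

For $j\ge1$, both $X_j$ and any matrix that we select from block $j$ are within $O(2^{-\sqrt{q_j}})$ of $I$. If $q_0$ is large, all partial products are therefore within $6\eta$ of $I$. In particular, they and their inverses have norm at most 2, and every block starts from a vector in $\mathcal B_{1/5}$.

Suppose that (6) holds for $j$. Consider the matrix that, substituted for $X_{j+1}$, makes the product exactly $T$. Its distance from $X_{j+1}$ is at most
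$$4C2^{-q_j}=4C2^{-q_{j+1}/2}\le c2^{-q_{j+1}/4}.$$
So block $j+1$ can realize it with error $O(2^{-q_{j+1}})$. This gives (6) for $j+1$, with a constant that does not depend on the previous error. The case $j=N$ proves the lemma. ∎

**Proof of Theorem 1.3:** Sections 4 and 5, including their use of Lemma 3.6, invoke Lemma 3.5 only for matrices within $4\eta$ of $I$ and for vectors in $\mathcal B_{1/10}$. The dimension is $r=d+3$ or $r=2k+1$, so $r\ge3$. We may therefore increase $m$ as above and use Lemma 6.3 instead. The depths become $O(n(p+p_0)+p)$ and $O(\ell p)$, which are the stated bounds. ∎

## 7 Proof of Theorem 1.4

For (a), suppose that the network has $N$ weights. It has $2^N$ parameter vectors. Each one $\varepsilon$-fits a set of label vectors of volume at most $(2\varepsilon)^n$. Covering $[-1,1]^n$ requires $2^N(2\varepsilon)^n\ge2^n$, that is, $N\ge n\log(1/\varepsilon)$.

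For (b), let $q=\lceil\sqrt K\rceil$. Give every weight the list $\{-1/q,1/q\}$, every source edge the bias $1$, and every other edge the bias $0$. These lists are $2$-two-sided. On input $x=0$, every neuron of the first hidden layer outputs $1$. By induction, the output of the network lies in $q^{-L}\mathbb Z$. The label $y=q^{-L}/2$ is therefore missed by at least $q^{-L}/2>\varepsilon$. ∎
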